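# The Cost of Learning Where to Walk: Minimax Regret of Sleeping Bandits on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk learning algorithm passes a model between neighboring nodes and must learn, along the way, which neighbor should make the next update. Ayache, Dassari and El Rouayheb modeled this task as a sleeping bandit whose available arms are the neighbors of the arm played last. We determine its minimax regret against the best transition matrix, up to logarithmic factors, on every connected graph.

With $N$ nodes, $m$ edges and $T$ rounds, the regret is $\tilde\Theta(\sqrt{mT})$ once $T$ is quasi-polynomial in $N$. Thus it is nearly optimal for every node to run its own bandit algorithm and share nothing. On dense graphs the regret is $\tilde\Theta(N\sqrt T)$ already at polynomial horizons, whereas independently drawn availabilities cost only $\tilde O(\sqrt{NT})$.

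The same construction shows that the swap regret of the adversarial $N$-armed bandit is $\tilde\Theta(\min\{T,N\sqrt T\})$. This closes the gap of order $\sqrt N$ between the previous upper and lower bounds.

## I. Introduction

### A. Overview and Motivation

In random walk learning, one node holds the model, updates it on local data, and hands it to a neighbor. When the data is heterogeneous, the choice of neighbor matters. The value of a node is unknown in advance and changes as the model moves.

**Random Walks as Sleeping Bandits.** Ayache, Dassari and El Rouayheb [1] treat each node as an arm whose cost is the second moment of its stochastic gradient. Only the neighbors of the current node are awake. The walk is compared with the best fixed rule for choosing among the awake arms.

They quote two reference rates: $\sqrt{NT}$ for stochastic availabilities and $N\sqrt T$ for adversarial ones. A walk fits neither model, since it creates its own availabilities. Their algorithm has an exploration parameter exponential in $N$, and the dependence of the optimal regret on the graph was left undetermined.

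**Sharing vs. Separate Learning.** There are two reasons to hope for $\sqrt{NT}$. The cost of a node does not depend on the edge used to reach it, so one observation informs all its neighbors. Also, the walk can avoid neighborhoods that it has not yet learned about. We show that neither helps by more than a logarithmic power, on any graph. In the worst case the walk must learn each edge separately.

**Swap Regret.** The benchmark replaces each visited node by a fixed neighbor. Up to a delay of one round, this is swap regret restricted to the edges of the graph. A lower bound for walks therefore has to confront the gap between $\sqrt{NT}$ and $N\sqrt T$ for bandit swap regret.

### B. Contribution

- We prove that the minimax regret is $\sqrt{mT}$, up to powers of $\log N$, on every connected graph for $T\ge 2^{O(\log^4N)}$. The lower bound uses costs fixed in advance and holds even if the walk may jump to any node.
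- We prove the lower bound $\tilde\Omega((m/N)\sqrt T)$ for $T\ge CN^4$. It is tight on dense graphs.
- We determine bandit swap regret, up to logarithmic factors, for all $N$ and $T$.

### C. Prior Work

**Random Walk Learning.** The walk is designed online in [1]. Other work analyzes a given chain [2] or modifies a weighted walk so that it does not get trapped [3]. We use the problem formulation of [1] but none of its results.

**Sleeping Bandits.** Adversarial availabilities are studied in [4], and stochastic ones in [5], [6]. Schneider and Zimmert [7] obtain $\tilde O(\sqrt{NT})$ for any i.i.d. distribution of available sets, by sharing observations across sets. Bandits with local moves, stochastic rewards and a best-arm benchmark are studied in [8]. Comparing with the trajectory that another policy would have followed is a different problem, with regret of order $T^{2/3}$ in general [9].

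**Swap Regret.** Blum and Mansour [10] reduced swap regret to external regret. With bandit feedback, Stoltz [11] obtained $O(N\sqrt{T\log N})$ and Ito [12] obtained $O(N\sqrt T)$. The lower bounds known to us are of order $\sqrt{NT}$, up to logarithms [12], [13]. Bowling and Zinkevich [14] introduced swap regret along the edges of a graph, with full information.

The closest proofs are the full-information lower bounds of Dagan, Daskalakis, Fishelson and Golowich [15] and of Peng and Rubinstein [16]. We take from them the idea of traversing a tree of actions while skipping subtrees at random. Hiding one good arm is the classical device of [13].

The new steps are to charge for exploration across many hidden-arm problems, to do so using only edges of the graph, and to add up the regret over an arbitrary network.

### D. Organization

Section II gives the setup and Section III the algorithm. Section IV states the main results. Section V derives them from five lemmas, which are proved in the Appendix.

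## II. Setup

### A. Network Model

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes and $m$ edges. Every node also has a self-loop, not counted in $m$. Let $\mathcal N(v)$ consist of $v$ and its neighbors.

A *transition matrix* is a stochastic matrix $P$ with $P(v,w)=0$ for $w\notin\mathcal N(v)$. We write $(Pc)(v)=\sum_wP(v,w)c(w)$. The symbol $\log$ denotes the base-two logarithm, and $C$ denotes an absolute constant that may change between occurrences.

### B. Cost Model

Costs $c_1,\dots,c_T\in[0,1]^V$ are fixed before play. The walk starts at a node $i_0$. In round $t$ it moves to $i_t\in\mathcal N(i_{t-1})$ and observes only $c_t(i_t)$. It knows $G$ and $T$, may randomize, and has unlimited memory.

### C. Learning Objective

The regret of the walk is

$$\max_P\ \mathbb E\sum_{t=1}^T\big[c_t(i_t)-(Pc_t)(i_{t-1})\big].\tag{1}$$

Let $R_T(G)$ be its infimum over algorithms of the supremum over costs. In [1, Section V] the benchmark is written as a function of the available set. That definition equals (1) whenever no two nodes have the same set $\mathcal N(v)$.

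We also consider a learner who may choose any $i_t\in V$. Its *local swap regret* is

$$\max_P\ \mathbb E\sum_{t=1}^T\big[c_t(i_t)-(Pc_t)(i_t)\big],\tag{2}$$

with minimax value $S_T(G)$. On the complete graph $K_N$, this is bandit swap regret. Moving the maximum inside the expectation can only increase (1) and (2), so our lower bounds cover that convention too.

## III. Random Walk Algorithm

The upper bound comes from the standard use of one copy of EXP3 per context [13], [17]. Put $d_v=|\mathcal N(v)|$ and $\eta=\sqrt{8m\ln N/T}$.

**Algorithm 1 (Separate Bandits).** Each node $v$ stores weights $q_v(w)$ for $w\in\mathcal N(v)$, initially one. Let $Q_t(v,\cdot)$ be the normalized weights at the start of round $t$. In that round:

1. Set $v=i_{t-1}$ and draw $i_t\sim Q_t(v,\cdot)$.
2. Pass the model to $i_t$, which reports $c_t(i_t)$ back to $v$.
3. Multiply $q_v(i_t)$ by $\exp\big(-\eta\,c_t(i_t)/(d_vQ_t(v,i_t))\big)$.

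For (2), draw $v$ in step 1 from a stationary distribution of $Q_t$, following [10], [12].

**Proposition 1.** Both versions have regret at most $\sqrt{8mT\ln N}$. This remains true if $c_t$ depends on earlier rounds.

## IV. Main Results

### A. Regret Guarantees

**Theorem 1 (Every Graph).** For every connected graph and every $T\ge2^{C\log^4N}$,

$$\frac{\sqrt{mT}}{C\log^7N}\ \le\ R_T(G),\,S_T(G)\ \le\ \sqrt{8mT\ln N}.$$

**Theorem 2 (Polynomial Horizons).** For every connected graph and every $T\ge CN^4$,

$$R_T(G),\,S_T(G)\ \ge\ \frac{(m/N)\sqrt T}{C\log^6N}.$$

**Theorem 3 (Bandit Swap Regret).** For all $N\ge2$ and $T\ge1$,

$$\frac{\min\{T,N\sqrt T\}}{C\log^6N}\ \le\ S_T(K_N)\ \le\ \min\{T,\,2N\sqrt{T\ln N}\}.$$

### B. Interpretation and Scope

Consider a balanced complete bipartite graph. If the available set were a uniformly random neighborhood in each round, the regret would be $\tilde O(\sqrt{NT})$ [7]. When the walk produces these same sets, Theorem 2 gives $\tilde\Omega(N\sqrt T)$. Availability generated by the learner is therefore harder than random availability.

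The powers of $\log N$ are not optimized. Some loss is necessary in Theorem 3, because the bandit algorithm of [15] has swap regret $o(T)$ at $T=N^2$. We do not know whether Theorem 1 holds at polynomial horizons on every graph.

The lower bounds concern worst-case bounded costs. We do not claim that gradient descent on a fixed objective produces the hard sequences.

## V. Proof Outline

We build regions of the graph in which every action is regretted. We then find such regions covering a large share of the edges, and force the learner through them in turn.

A *scenario* is a random sequence of functions $\phi_t:V\to\mathbb R$ together with a random transition matrix $P$. Both are drawn before play and are hidden from the learner. Given a scale $\varepsilon$ with $\varepsilon|\phi_t|\le1/4$, the costs $c_t(v)$ are independent Bernoulli variables with means $1/2+\varepsilon\phi_t(v)$. The *gain* of the benchmark at $v$ is

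$$g_t(v)=\phi_t(v)-(P\phi_t)(v).$$

**Lemma 1 (Gain Bounds Regret).** If (2) is at most $R$ for all costs, then $\varepsilon\,\mathbb E\sum_tg_t(i_t)\le R$. If (1) is at most $R$ for all costs, and $\phi_t$ is piecewise constant with at most $2N+2$ intervals, then $\varepsilon\,\mathbb E\sum_tg_t(i_t)\le R+N+1$.

**Definition 1 (Trap).** A set $W\subseteq V$ carries a *trap of size $s$ with parameters $(\lambda,\rho,B)$* if, for every integer $n\ge1$, there is a scenario on the induced graph $G[W]$ with the following properties.

- It lasts $ns$ rounds, has at most $|W|+1$ constant intervals, and satisfies $|\phi_t|\le B$.
- At scale $\varepsilon=\lambda/\sqrt n$, every learner satisfies

$$\mathbb E\sum_{t:\,i_t\in W}g_t(i_t)\ \ge\ \rho ns-\mathbb E\,\#\{t:i_t\notin W\}.\tag{3}$$

The learner's earlier history and the costs outside $W$ may be arbitrary, provided they are independent of the trap's randomness.

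**Lemma 2 (Stars).** A star with $d\ge1$ leaves carries a trap of size $d$ with parameters $(1/8,1/6,1)$.

Disjoint stars use fewer than $N$ edges. To use more, many hidden-arm problems must reuse the same arms.

**Definition 2 (Piece).** A *piece* is a rooted tree in $G$ with a nonempty set $X$ of marked nodes, none an ancestor of another. Its *core* is the union of the paths from the root to $X$. Every core node must have at most two children in the core.

Each $u\in X$ comes with a set $J_u$ of nodes of the piece that are adjacent to $u$ in $G$, with $u\notin J_u$. These sets may overlap. The *score* of the piece is $\sum_{u\in X}|J_u|$.

**Lemma 3 (Trees).** Let $h\ge1$ be an integer. Suppose a piece has depth at most $h$ and every $|J_u|\ge5120h^4$. Then it carries a trap whose size is its score, with

$$\lambda=\frac1{4000h^3},\qquad \rho=\frac1{128h^3},\qquad B=22h.$$

In this trap, costs decrease along the path to one marked node $u$ at a time. The node $u$ has a better neighbor hidden in $J_u$, and its phase is too short for the learner to find that neighbor. Exploring is penalized because a node off the path is worse than its parent. Waiting on the path is penalized through the random skips.

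**Lemma 4 (Decomposition).** Let $h=\lceil4\log N\rceil+2$.

(a) $G$ contains node-disjoint pieces of depth at most $h$ with total score at least $m/(C\log N)$.

(b) $G$ contains a piece of depth at most $h$ with score at least $m^2/(80N^2)$ and every $|J_u|\ge m/(2N)$.

**Lemma 5 (Composition).** Let $h$ be as in Lemma 4. Suppose disjoint sets, each inducing a connected graph of diameter at most $2h$, carry traps of total size $s\le N^2$. Suppose the traps have common parameters with $\lambda,\rho\le1\le B$ and $B/\rho\le3000h^4$. Then, for $T\ge2^{C\log^4N}$,

$$R_T(G),\,S_T(G)\ \ge\ \tfrac13\lambda\rho\sqrt{sT}-N-1.$$

If there is only one trap, $T\ge CN^4$ suffices.

**Proof of Theorem 1.** The upper bound is Proposition 1. For the lower bound, take the pieces of Lemma 4(a) and unmark every $u$ with $|J_u|<5120h^4$. This loses a score of at most $5120h^4N$.

If $m\ge C'N\log^5N$ for a large enough constant $C'$, at least half the score remains. Lemmas 3 and 5 then give a lower bound of order $\sqrt{mT}/\log^{13/2}N$.

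Otherwise, take an edge-minimal spanning subgraph without isolated nodes. It is a union of stars with at least $N/2$ leaves in total. Lemmas 2 and 5 give order $\sqrt{NT}$, which is at least $\sqrt{mT}/(C\log^{5/2}N)$.

In both cases the horizon is large enough to absorb $N+1$. ∎

**Proof of Theorem 2.** If $m/(2N)\ge5120h^4$, apply Lemmas 4(b), 3 and 5. Otherwise $m/N=O(\log^4N)$. Lemmas 2 and 5, applied to a single edge, then give order $\sqrt T$, which suffices. ∎

**Proof of Theorem 3.** The upper bound follows from Proposition 1 and the boundedness of the costs. Put $K=\min\{N,\lfloor\sqrt T\rfloor\}$.

Suppose first that $K$ exceeds a large constant. Take the largest complete binary tree with at most $K$ nodes, and let $h\le\log K$ be its depth. Mark its leaves, and let $J_u$ consist of all its nodes other than $u$. Attach the remaining nodes of $K_N$ to the root.

This is a piece on all of $V$, with $|J_u|\ge5120h^4$ and score $K^2/16\le s\le T$. Run its trap with $n=\lfloor T/s\rfloor$, and set $\phi_t=0$ afterwards. Lemmas 1 and 3 give

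$$S_T(K_N)\ge\lambda\rho s\sqrt n\ge\frac{K\sqrt T}{C\log^6N}.$$

If $K$ is bounded, it suffices to prove a bound of order $\sqrt T$. Use Lemma 2 on one edge with $n=T$. Give every other node the value $\phi_t=2$, and let $P$ send it into that edge. Its gain is at least one, so (3) gives $S_T(K_N)\ge\sqrt T/48$. ∎

## Appendix

### A. Proofs of Proposition 1 and Lemma 1

**Proposition 1.** Let $v_t$ be the node used in step 1. The learner at $v$ runs exponential weights with rate $\eta/d_v$ on the nonnegative estimates

$$\hat c_t(w)=\mathbf 1\{v_t=v,\ i_t=w\}\,\frac{c_t(w)}{Q_t(v,w)}.$$

The exponential-weights inequality [17] states that, for every $w\in\mathcal N(v)$,

$$\sum_t\big[\langle Q_t(v,\cdot),\hat c_t\rangle-\hat c_t(w)\big]\le\frac{d_v\ln d_v}\eta+\frac\eta{2d_v}\sum_t\langle Q_t(v,\cdot),\hat c_t^2\rangle.$$

The last inner product has expectation at most $d_v\Pr(v_t=v)$. Average over $w\sim P(v,\cdot)$, take expectations, and sum over $v$. Since $\sum_vd_v\le4m$,

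$$\mathbb E\sum_t\big[c_t(i_t)-(Pc_t)(v_t)\big]\le\frac{4m\ln N}\eta+\frac{\eta T}2=\sqrt{8mT\ln N}.$$

For the walk, $v_t=i_{t-1}$. In the second version, $v_t$ and $i_t$ have the same law given the past. ∎

**Lemma 1.** Average the regret guarantee over the scenario and the costs. Given the scenario, $c_t$ is independent of $(i_{t-1},i_t)$, so it may be replaced by its mean. This proves the first claim.

For the second claim there is the additional term

$$\varepsilon\sum_t\big[(P\phi_t)(i_t)-(P\phi_t)(i_{t-1})\big].$$

On each constant interval it telescopes to a quantity of absolute value at most $1/2$. ∎

### B. Hiding a Node, and Proof of Lemma 2

Consider $nd$ rounds with a fixed function $\phi$, and a set $J$ of $d$ nodes. Let $a$ be the expected fraction of these rounds spent in $J$. Now lower $\phi$ by $D$ at one uniformly random node $j\in J$. Assume that the means on $J$ lie in $[1/4,3/4]$ before and after the change.

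We claim that the expected fraction $b$ of rounds now spent at $j$ satisfies

$$b\le2a\left(\frac1d+6n\varepsilon^2D^2\right).\tag{4}$$

Let $\mathbb P_0$ be the law of the original history, and $\mathbb P_j$ its law when $j$ is lowered. Let $Y_j\in[0,1]$ be the fraction of rounds spent at $j$. The chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le6\varepsilon^2D^2nd\,\mathbb E_0Y_j.$$

Use the variational inequality for relative entropy, together with $e^{-y}\le1-y/2$ on $[0,1]$. This gives

$$-\mathbb E_0Y_j\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)+\ln\mathbb E_je^{-Y_j}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)-\tfrac12\mathbb E_jY_j.$$

Averaging over $j$ proves (4).

**Lemma 2.** Let $u$ be the center and $J$ the set of leaves. Choose one of two scenarios with equal probability.

1. Set $\phi(u)=0$ and $\phi=1$ on $J$. The matrix $P$ sends every leaf to $u$ and fixes $u$.
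2. Use the same values, but lower a uniformly random leaf $j$ to $-1$. The matrix $P$ sends $u$ to $j$, fixes $j$, and sends the other leaves to $u$.

In the first case the gain is one on $J$ and zero at $u$. In the second it is one everywhere in the star except at $j$, where it is zero.

By (4) with $D=2$, we have $b\le\min\{1,3a\}$. Hence the left side of (3) is at least

$$\frac{nd}2(a+1-b)-\mathbb E\,\#\{t:i_t\notin W\}.$$

Finally, $a+1-b\ge1-2b/3\ge1/3$. ∎

### C. Proof of Lemma 3

**The costs.** For $u\in X$, call the nodes on the path from the root to $u$ *active*. Define $\phi^u$ to be zero at the root. For a node $v$ at depth $k\ge1$ with parent $v^-$, put

$$\phi^u(v)-\phi^u(v^-)=\begin{cases}-(1+k/h),&v\text{ active},\\ 2-k/h,&v\text{ inactive}.\end{cases}$$

Then $|\phi^u|\le2h$. Draw $j_u$ uniformly from $J_u$, independently for each $u$. *Phase $u$* lasts $n|J_u|$ rounds and uses

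$$\phi_t=\phi^u-20h\,\mathbf 1_{\{j_u\}}.$$

**The schedule.** Every core node with two core children orders them and tosses an independent coin. The coin says *skip* with probability $1/(2h)$.

Traverse the core depth first, omitting the second subtree of every node whose coin says skip. Run phase $u$ upon reaching $u\in X$. After the traversal, set $\phi_t=0$ until round $ns$.

Each marked node is reached with probability at least $(1-1/(2h))^h\ge1/2$. The total length $\tau$ of the executed phases therefore satisfies $\mathbb E\tau\ge ns/2$.

**The benchmark.** Treat the root as its own parent, and put $\theta=1/(16h^2)$. Define $P$ as follows, assigning any unused probability to the self-loop.

| Node $v$ | Probability on $v^-$ | Other target | Probability on that target |
|---|---|---|---|
| Outside the core | $1$ | none | |
| One core child | $1/2$ | that child | $1/2$ |
| Two core children, skip | $1/2$ | first child | $1/2$ |
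| Two core children, no skip | $\theta/2$ | second child | $\theta/2$ |
| Marked | $1/2$ | $j_v$ | $1/(12h)$ |

**The gains.** During phase $u$, lowering $j_u$ reduces the gain at $j_u$ by at most $20h$. It cannot reduce the gain at any other node. We charge this loss separately at the end, and otherwise use the lowering only when bounding the gain at $u$.

A node outside the core is inactive and has gain at least one.

A marked node $v\ne u$ is inactive. Its gain is at least $1/2-4h/(12h)=1/6$. The gain at $u$ itself is at least $-1+(20h-4h)/(12h)=1/3$.

Now let $v$ be an unmarked core node at depth $k$, and let $w$ be one of its core children. Consider moving to $v^-$ or $w$ with probability $1/2$ each.

- If $v$ is inactive, so is $w$. The gain is $\frac12[(2-k/h)-(2-(k+1)/h)]=1/(2h)$.
- If both are active, the gain is at least $\frac12[-(1+k/h)+(1+(k+1)/h)]=1/(2h)$.
- If only $v$ is active, the gain is at least $-2$.

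Thus the gain at $v$ is at least $\theta/(2h)=1/(32h^3)$, with one exception. The exception occurs when $v$ has two core children, its coin does not say skip, and the current phase lies in its first subtree. The gain is then at least $-2\theta$.

The number of visits to $v$ during its first subtree is independent of its coin, because the coin affects only later costs. Averaging over the coin, each such visit has gain at least

$$\frac1{2h}\cdot\frac1{2h}-2\theta=\frac1{8h^2}\ge\frac1{32h^3}.$$

**The hidden nodes.** Condition on the schedule and on the history before phase $u$. The node $j_u$ is still uniform in $J_u$. By (4) with $D=20h$, the expected fraction of this phase spent at $j_u$ is at most

$$\frac2{5120h^4}+\frac{4800h^2}{(4000h^3)^2}\le\frac1{1280h^4}.$$

Combining these estimates, the left side of (3) is at least

$$\left(\frac1{32h^3}-\frac{20h}{1280h^4}\right)\mathbb E\tau-\mathbb E\,\#\{t:i_t\notin W\}.$$

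The first term equals $\mathbb E\tau/(64h^3)\ge ns/(128h^3)$. ∎

### D. Proof of Lemma 4

**Growing one piece.** Take a bipartite subgraph with sides $U\ne\emptyset$ and $J$, in which every node of $U$ has degree at least $\delta>0$. Neighbors in this paragraph and the next two refer to that subgraph.

Choose a root in $U$ and let it form level $L_0$. Process the nodes $u\in L_r$ one at a time. Up to twice, find a path $u,j,u'$ with $j$ and $u'$ not yet in the tree. Add the path to the tree and put $u'$ in $L_{r+1}$. Call $u$ *stuck* if fewer than two such paths are found.

If fewer than a quarter of the nodes of $L_r$ are stuck, then $|L_{r+1}|\ge\frac32|L_r|$ and we continue. Otherwise we stop and mark the set $X$ of stuck nodes of $L_r$. Attach their remaining neighbors as leaves, and let $J_u$ be the set of all neighbors of $u$.

The result is a piece of depth at most $2\log_{3/2}N+2\le h$. Let $n_U$ be its number of nodes in $U$. It has three properties:

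1. Its score is at least $\delta|X|$, and $n_U\le5|L_r|\le20|X|$.
2. Fewer than $n_U$ nodes of $J$ are middle nodes of the added paths.
3. Each of its other nodes in $J$ has all its neighbors in the piece. Otherwise a stuck node would have found another path.

**Part (b).** Take a bipartite subgraph of $G$ with at least $m/2$ edges. Repeatedly delete nodes of degree below $\delta=m/(2N)$. A nonempty subgraph remains, and we grow a piece in it.

A marked node has at least $\delta$ neighbors. If all are middle nodes, property 2 gives $n_U\ge\delta$. Otherwise property 3 gives the same bound. The score is therefore at least $\delta^2/20$.

**Part (a).** Let $V_k$ be the set of nodes with degree in $(2^{k-1},2^k]$. Charge each edge to the class of an endpoint of larger degree, and let $m_k$ be the number charged to $V_k$.

We have $\sum_km_k=m$ and $\sum_k2^k|V_k|\le4m$. By Cauchy–Schwarz, some class satisfies

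$$\frac{m_k^2}{\Delta|V_k|}\ge\frac m{C\log N},\qquad \Delta=2^k.\tag{5}$$

Put each node of $V_k$ in $U$ with probability $1/2$. Let $J$ contain all other nodes of degree at most $\Delta$. For some outcome, at least $m_k/2$ edges join $U$ to $J$. Keep only the edges between these sides, and put $\delta=m_k/(4|V_k|)$.

Repeat the following until $U$ is empty. If some node of $U$ has current degree below $\delta$, delete it. Otherwise grow a piece and delete all its nodes.

Deletions of the first kind remove at most $m_k/4$ edges, so the pieces remove at least $m_k/4$. By properties 1–3, a piece removes at most $2\Delta n_U\le40\Delta|X|$ edges and scores at least $\delta|X|$. The total score is at least

$$\frac\delta{40\Delta}\cdot\frac{m_k}4=\frac{m_k^2}{640\Delta|V_k|}.$$

Now apply (5). ∎

### E. Proof of Lemma 5

Fix a learner with worst-case regret $R$, in the sense of either (1) or (2). Put

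$$n=\lfloor T/s\rfloor,\qquad \varepsilon=\lambda/\sqrt n,\qquad \bar R=(R+N+1)/\varepsilon.$$

All scenarios below have at most $2N+2$ constant intervals and vanish after round $ns$. By Lemma 1, each has expected total gain at most $\bar R$. It suffices to prove $\bar R\ge\rho ns/2$, because $n\ge T/(2s)$.

**One trap.** Outside its set $W$, put $\phi_t(v)=B+\operatorname{dist}(v,W)$, and let $P$ take one step toward $W$. Every visit outside $W$ gains at least one, so (3) gives $\bar R\ge\rho ns$. The condition $\varepsilon(B+N)\le1/4$ holds for $T\ge CN^4$.

**Several traps.** The difficulty is that a visit made at another time could cancel regret incurred in a trap. We make such visits much more expensive than anything they can cancel.

Partition $V$ into *blocks*, consisting of the trap sets and the remaining single nodes. Choose a rooted spanning tree of the graph of blocks. Represent each of its edges by an edge of $G$, called a *bridge*.

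List the blocks in depth-first post-order. Thus every subtree is an interval ending at its root. Run the traps independently in this order, one per *stage*. During the stage of block $A$, each other block has a type:

- Type 1 if it comes after $A$ and is not an ancestor of $A$.
- Type 2 if it is an ancestor of $A$.
- Type 3 if it comes before $A$.

Over time a block passes through type 1, type 2, its own stage and type 3, in that order, possibly omitting some of them.

Put $Z=10^6h^4N$ and $H=2h+1$. Define successively

$$Z_1=Z,\qquad Z_2=ZM_1,\qquad Z_3=Z^2M_2,\qquad\text{where }M_j=Z_j^H.$$

Consider a block $W\ne A$ of type $j$. Its *exit* is its endpoint of the first bridge toward $A$. For $v\in W$ at distance $r$ from the exit in $G[W]$, put

$$\gamma(v)=Z_j^{H-r}\in[Z_j,M_j].$$

Let $v^+$ be a neighbor in $W$ one step closer to the exit, chosen in a way that depends only on the exit. If $v$ is the exit, let $v^+$ be the other end of the bridge.

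Define $\Phi=0$ on $A$, and $\Phi(v)=\Phi(v^+)+\gamma(v)$ elsewhere. During this stage, $\phi_t$ equals the trap's function on $A$ and equals $\Phi$ outside $A$.

We have $|\phi_t|\le NM_3=2^{O(\log^4N)}$, so the assumed horizon ensures $\varepsilon|\phi_t|\le1/4$. The construction has three properties.

(a) For $v\notin A$, moving to $v^+$ gains at least $\gamma(v)-B\ge\gamma(v)/2$.

(b) For $v$ of type $j$, moving to any neighbor in its own block loses at most $\gamma(v)/Z_j$. Indeed, within a block $\Phi$ depends only on the distance to the exit.

(c) Crossing a bridge away from $A$ into a block of type $j$ loses at most $M_j$. If the move starts in $A$, it loses at most $M_j+B$.

Let $x_j$ be the expected number of visits of type $j$. Let $y_j$ be the expected sum of $\gamma(i_t)$ over these visits. Then $x_j\le y_j/Z_j$.

To *stop* after a stage means to replace all later $\phi_t$ by zero. This does not change the play up to that time.

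**Visits of type 1.** Stop after the stage of $A$. Let $P$ send $v$ to $v^+$ on the blocks currently of type 1, and fix all other nodes.

These blocks had the same type and the same map $v\mapsto v^+$ in all earlier stages. By (a), all gains are nonnegative, and this stage contributes at most $2\bar R$ to $y_1$. Summing over the stages gives

$$y_1\le2N\bar R,\qquad x_1\le\bar R.\tag{6}$$

**Visits of type 2.** Again stop after the stage of $A$. This time let $P$ send $v$ to its current target $w=v^+$ on the blocks of type 2, and fix all other nodes.

In an earlier stage, $v$ had type 1 or 2. If $w$ lies in the same block, (b) bounds the loss. Otherwise $w$ lies in a child block $W'$ that is $A$ or an ancestor of $A$. There are then two cases:

- The earlier stage lay in the subtree of $W'$. Then the move to $w$ had positive gain by (a).
- The earlier stage preceded that subtree. Then $W'$ had type 1, and the loss was at most $M_1$ by (c).

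So an earlier visit of type 1 loses at most $M_1$. An earlier visit of type 2 loses at most $M_1\gamma(v)/Z_2=\gamma(v)/Z$, with $\gamma$ taken at the time of that visit.

The stage of $A$ therefore contributes at most $2(\bar R+M_1x_1+y_2/Z)$ to $y_2$. Summing and using (6) gives $y_2\le8NM_1\bar R$. Consequently,

$$\frac{y_1}{Z_1}+\frac{y_2}{Z_2}\le\frac{10N\bar R}Z\le\frac{\bar R}{10}.\tag{7}$$

**The full scenario.** Let $\mathrm{up}(v)$ be the target $v^+$ associated with the bridge to the parent block. On the root block, let $\mathrm{up}(v)=v$. Put $\alpha=1/(ZM_2)$.

The final matrix $P$ sends $v$ to $\mathrm{up}(v)$ with probability $\alpha$. Otherwise it follows the matrix of the trap containing $v$, or stays put if there is no such trap. Properties (a)–(c) give the following bounds.

- In the block's own stage, the gain is at least $1-\alpha$ times the trap's gain, minus $2/Z$. Here the move to $\mathrm{up}(v)$ loses at most $2M_2$, since the parent block has type 2.
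- At type $j\in\{1,2\}$, the gain is at least $-\gamma(v)/Z_j-1/Z$.
- At type 3, we have $\mathrm{up}(v)=v^+$. The gain is at least

$$\frac{\alpha\gamma(v)}2-\frac{\gamma(v)}{Z_3}=\frac{\gamma(v)}{Z_3}\left(\frac Z2-1\right)\ge1.$$

Sum (3) over the stages and apply these bounds:

$$\bar R\ge(1-\alpha)(\rho ns-x_1-x_2-x_3)+x_3-\frac{y_1}{Z_1}-\frac{y_2}{Z_2}-\frac{2ns}Z.$$

We have $\alpha\le1/100$ and $2/Z\le\rho/50$. Using (7) and $x_j\le y_j/Z_j$, we obtain

$$\bar R\ge0.97\rho ns-\bar R/5.$$

Hence $\bar R\ge\rho ns/2$. ∎
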